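# A Landscape Theory of Auxiliary Learning: How Many Tasks Remove All Bad Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained with auxiliary tasks have been seen to avoid minima that trap them on the main task alone. We determine how many tasks are needed to remove these minima in the teacher-student framework, with Gaussian inputs, fixed readouts and $K$ hidden units in both networks. For ReLU networks with a linear skip connection, $O(B^2\log K)$ random auxiliary tasks remove every bad local minimum of the population squared loss. The same tasks work for all teachers whose overlap matrix has norm at most $B$, including teachers with more units than input dimensions. The result extends to GELU, SiLU and softplus with normalized weights, and the order $\log K$ is necessary already for orthonormal teachers. Without the skip connection, bad minima survive until the number of tasks is linear in $K$. Even then, for bounded $B$, logarithmically many tasks force every local minimum of the normalized network to recover all but polylogarithmically many teacher units, up to sign.

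## 1 Introduction

The usual explanation of auxiliary learning is statistical: extra labels constrain a shared representation, which then generalizes better (Caruana, 1997; Baxter, 2000). This presupposes that training finds the representation. For a two-layer network it may not, even with unlimited data and a student that can express the target exactly (Safran and Shamir, 2018).

Milanesio, Ingrosso and Osella (2026) computed how an auxiliary task changes the stationary error of online stochastic gradient descent (SGD) near the teacher. Their theory is conditional on the student getting there. They also report that one auxiliary task raised the number of successful runs of a small erf network from 457 to 825 out of 900, and they leave the study of this effect open. We ask whether auxiliary tasks can remove bad minima altogether, and how many it takes.

With one task per hidden unit, the loss can be split into $K$ single-neuron problems. The interesting regime has far fewer tasks than units, so that the outputs reveal only a few linear combinations of the $K$ activations. We show that order $\log K$ combinations suffice when a skip connection absorbs the linear part of the activation. We then prove a matching lower bound, show that order $K$ tasks are needed without the skip connection, and locate the minima that remain in that case.

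### 1.1 Previous literature

**Auxiliary learning.** Our setup is the fixed-readout model of Milanesio et al. (2026), which builds on Saad and Solla (1995). Collins et al. (2024) prove that multi-task training of a two-layer ReLU network recovers a label-relevant subspace. They analyze a particular algorithm and do not classify local minima.

**Bad minima.** Safran and Shamir (2018) certified bad minima for one ReLU output and orthonormal teachers, and Arjevani and Field (2021) constructed families of them analytically. Huang et al. (2026) describe minima in which some units are anti-aligned with the teacher and the others compensate. Theorem 4(c) uses this mechanism and proves that it withstands linearly many tasks.

**Landscapes without bad minima.** For the ReLU squared loss, results are known for two hidden units (Wu et al., 2018; Li et al., 2026). The closest work is Zimmermann et al. (2026), who use a skip connection and trained nonnegative readouts, for teachers whose weights lie in a plane. The reduction from ReLU to its even part appears there and in the local analysis of Zhou et al. (2021). Ge et al. (2018) remove bad minima by replacing the squared loss with a designed objective. Testing optimality conditions along directions that point to the ground truth is a method from low-rank problems (Ge et al., 2017).

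**Many outputs.** The polynomial-time recovery algorithms of Bakshi et al. (2019) and Ge et al. (2019) need at least $K$ outputs. We know of no earlier theorem that excludes bad minima of the ReLU squared loss at matching width, for general teachers, with $o(K)$ outputs.

## 2 The multi-task teacher-student landscape

### 2.1 Problem setup

Let $K,N\ge2$ and $x\sim\mathcal N(0,I_N)$. The student has weights $W\in\mathbb R^{K\times N}$ with rows $w_i$. The teacher $W^*$ has unit rows $w_i^*$ and overlap matrix $T=W^*W^{*\top}$. We assume only an operator norm bound,
$$\|T\|\le B .$$
Orthonormal teachers have $B=1$. Random teachers have $B=O(1+K/N)$ with high probability.

Task $s\in\{0,\dots,m\}$ has output $\sum_i v_i^s\,g(w_i\cdot x)$ and weight $\beta_s>0$. The main task is $s=0$, and we write $v=v^0$. The readouts $v^s$ are fixed and shared by teacher and student. Define the *signature* of unit $i$ and the *task matrix* by
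$$a_i=\big(\sqrt{\beta_s}\,v_i^s\big)_{s=0}^m\in\mathbb R^{m+1},\qquad A_{ij}=a_i\cdot a_j .$$
Up to a constant due to label noise, the weighted population loss is
$$\mathcal L(W)=\tfrac12\,\mathbb E\,|f_W(x)-f_{W^*}(x)|^2,\qquad f_W(x)=\sum_i a_i\,g(w_i\cdot x).$$
A local minimum is *bad* if its loss is positive. We call $A$ *balanced* if $\frac12\le A_{ii}\le2$ for all $i$. We call it *$\varepsilon$-separating* if, in addition,
$$0\le A_{ij}\le\varepsilon\qquad(i\ne j).$$

### 2.2 The even part of the loss

We consider activations $g(z)=\lambda z+\bar g(z)$, where $\bar g$ is even and $\mathbb E[\bar g(z)(z^2-1)]\neq0$ for standard normal $z$. We assume one of the following.

* **Piecewise linear case:** $\bar g$ is a multiple of $|z|$. This covers ReLU, leaky ReLU and the absolute value.
* **Smooth case:** $\bar g$ is $C^2$ with bounded first and second derivatives. This covers GELU, SiLU and softplus.

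A *normalized* student has its rows on the unit sphere, and its derivatives are Riemannian. In the piecewise linear case we also allow a *free* student, with arbitrary rows. Statements apply to both unless we specify one. The constants $c,C>0$ depend only on $g$ and may change between occurrences.

Let $\bar f$ and $\bar{\mathcal L}$ be the network and the loss with activation $\bar g$. Even and odd functions are orthogonal, so
$$\mathcal L(W)=\bar{\mathcal L}(W)+\tfrac{\lambda^2}{2}\big\langle W-W^*,A(W-W^*)\big\rangle. \tag{1}$$
A student with a trainable skip connection outputs $f_W(x)+Sx$ and has loss
$$\bar{\mathcal L}(W)+\tfrac12\Big\|S+\lambda\sum_i a_i(w_i-w_i^*)^\top\Big\|_F^2 . \tag{2}$$
Shifting $S$ separates the two terms. The local minima and strict saddles of (2) therefore correspond to those of $\bar{\mathcal L}$. For even activations no skip connection is needed. Since $\bar{\mathcal L}$ ignores the signs of the rows, we measure the distance to the teacher by
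$$d(W)^2=\sum_i\min_\pm|w_i\pm w_i^*|^2 .$$

## 3 Results

### 3.1 Networks with a skip connection

Our main result, proved in Appendix B, needs only an entrywise condition on the task matrix.

**Theorem 1.** *There are $\varepsilon_0\in(0,\frac12]$ and $c>0$, depending only on $g$, such that the following holds whenever $\|T\|\le B$ and $A$ is $(\varepsilon_0/B)$-separating.*

*(a) The local minima of $\bar{\mathcal L}$ are exactly the points with $d(W)=0$. In particular, none is bad.*

*(b) At every $W$ without zero rows, either $\nabla^2\bar{\mathcal L}(W)$ has an eigenvalue at most $-c$, or $\|\nabla\bar{\mathcal L}(W)\|_F\ge c\,d(W)$.*

Part (b) is a quantitative strict-saddle property of the kind introduced by Ge et al. (2015), with constants independent of $K$ and $N$.

Separating matrices can have logarithmic rank, for the same reason as in the Johnson–Lindenstrauss lemma. Put $\varepsilon=\varepsilon_0/B$. By *random tasks* we mean
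$$v_i^s\overset{\text{iid}}{\sim}\mathcal N\big(\sqrt{\varepsilon/2},\,1\big)\quad(s\ge1),\qquad \beta_0=\dots=\beta_m=\frac1m,\qquad m\ge C_0B^2\log K, \tag{3}$$
where $C_0$ is a large constant depending only on $g$. Appendix C derives two consequences.

**Corollary 2.** *With probability at least $1-1/K$ over the random tasks, both conclusions of Theorem 1 hold simultaneously for every main readout $v\in[-1,1]^K$, every input dimension, and every teacher with $\|T\|\le B$.*

**Corollary 3.** *Under the hypotheses of Theorem 1, let $g$ be piecewise linear and the student normalized. From almost every initialization, gradient flow on (2) converges to a point with $d(W)=0$ and zero error on every task.*

Gradient flow is the small-learning-rate limit of online SGD. In this model and limit, one no longer has to assume that the initialization converges well.

*A note on the mechanism.* Theorem 1 is not a small perturbation of the decoupled case $A=I$. A balanced matrix of rank $m+1$ has norm at least $K/(2m+2)$, and a unit can feel a force of order $\varepsilon K$ from student units that crowd together. The proof uses two facts. Crowding contributes with a favorable sign because $A_{ij}\ge0$. The unfavorable interactions can be charged to overlaps with *teacher* directions, whose squares sum to at most $B$.

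*A note on the hypotheses.* The scale $1/B$ is optimal up to a constant. For integer $B$, take two orthogonal teacher directions, each repeated $B$ times. Set $A_{ii}=1$, with $A_{ij}=0$ within a group and $A_{ij}=1/B$ across groups. This matrix is positive semidefinite, and the two groups have the same total signature. Exchanging their directions gives a minimum with $d(W)>0$.

The sign condition cannot be dropped either. If $A_{ii}=1$ and $A_{ij}=-1/(K-1)$, then $\sum_i a_i=0$. A free student whose rows all equal $ru$ then computes zero. As $r\to\infty$, its gradient stays bounded and its Hessian is at least $-O(1/r)$, so (b) fails.

### 3.2 How many tasks are necessary

The following lower bounds are proved in Appendix D. Parts (b) and (c) allow the auxiliary readouts and weights to be chosen with full knowledge of the problem.

**Theorem 4.** *Let the teacher be orthonormal. There is $c>0$ such that the following hold.*

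*(a) For a normalized student with no auxiliary task and distinct readouts $v_i\in[1-c,1]$, all $K!-1$ nontrivial permutations of the teacher's rows are strict bad minima of $\bar{\mathcal L}$.*

*(b) Let $A$ be balanced, with pairwise distinct signatures (pairwise non-proportional for a free student). If $m+1\le c\log K$, then $\bar{\mathcal L}$ has a bad minimum.*

*(c) Let $A$ be balanced and $\lambda\ne0$. If $m+1\le cK$, then the loss $\mathcal L$ without skip connection has a bad minimum.*

Consider a normalized student with a skip connection, an orthonormal teacher, and any main readout in $[-1,1]^K$ with distinct entries. By Corollary 2 and part (b), the least number of tasks in a balanced family without bad minima is $\Theta(\log K)$.

The linear order in (c) cannot be raised for ReLU. The choice $A=I$ has $K$ tasks and leaves only single-neuron problems, which have no bad minima.

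### 3.3 Networks without a skip connection

The minimum behind Theorem 4(c) reverses one unit, while the other units repair the linear part of the output. With random tasks, every local minimum is close to such a pattern of reversals.

**Theorem 5.** *Let the student be normalized, fix $v$ with $\frac12\le|v_i|\le1$, and draw random tasks as in (3). With probability at least $1-2/K$, for every teacher with $\|T\|\le B$, every local minimum of $\mathcal L$ satisfies*
$$d(W)^2\le Cm^8 .$$

For bounded $B$ and $m$ of order $\log K$, all but $O(\delta^{-2}\log^8K)$ units lie within distance $\delta$ of $\pm w_i^*$. The proof is in Appendix E.

## 4 Discussion and Future Work

Auxiliary tasks help optimization by giving hidden units distinguishable signatures. Pairwise separation of the signatures takes order $\log K$ tasks, and it is enough to make the even part of the loss free of bad minima. The linear part is sensitive to linear dependence among the signatures, which is why it needs order $K$ tasks. These effects concern the population loss and are present without label noise.

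Our results assume readouts fixed at the teacher's values, as in the stationary theory of Milanesio et al. (2026). Trained readouts remain open. So do odd activations such as erf, so the particular success rates quoted in the introduction are not explained here. We have no matching lower bound for the factor $B^2$ in the number of tasks, and we did not optimize the constants or the exponent in Theorem 5.

## References

* Y. Arjevani, M. Field. Analytic study of families of spurious minima in two-layer ReLU neural networks: a tale of symmetry II. NeurIPS, 2021.
* A. Bakshi, R. Jayaram, D. Woodruff. Learning two layer rectified neural networks in polynomial time. COLT, 2019.
* J. Baxter. A model of inductive bias learning. JAIR 12, 2000.
* R. Caruana. Multitask learning. Machine Learning 28, 1997.
* L. Collins et al. Provable multi-task representation learning by two-layer ReLU neural networks. ICML, 2024.
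* R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.
* R. Ge, C. Jin, Y. Zheng. No spurious local minima in nonconvex low rank problems. ICML, 2017.
* R. Ge, J. Lee, T. Ma. Learning one-hidden-layer neural networks with landscape design. ICLR, 2018.
* R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. ICLR, 2019.
* R. Horn, C. Johnson. *Topics in Matrix Analysis*. Cambridge, 1991.
* J. Huang, B. Loureiro, S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.
* K. Kurdyka. On gradients of functions definable in o-minimal structures. Ann. Inst. Fourier 48, 1998.
* J. Lee et al. First-order methods almost always avoid strict saddle points. Math. Programming 176, 2019.
* B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118, 2026.
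* F. Milanesio, A. Ingrosso, M. Osella. An analytical theory of auxiliary learning. arXiv:2609.29774, 2026.
* D. Saad, S. Solla. On-line learning in soft committee machines. Phys. Rev. E 52, 1995.
* I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018.
* R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
* C. Wu, J. Luo, J. Lee. No spurious local minima in a two hidden unit ReLU network. ICLR Workshop, 2018.
* M. Zhou, R. Ge, C. Jin. A local convergence theory for mildly over-parameterized two-layer neural network. COLT, 2021.
* J. P. Zimmermann, M. Grillo, A. Balakin, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

# Appendix

## A The kernel and the derivatives of the loss

Let $\hat g_\ell$ be the coefficients of $\bar g$ in the orthonormal Hermite basis, and rescale $g$ so that $\hat g_2^2=\frac12$. For unit vectors $u,u'$,
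$$\mathbb E[\bar g(u\cdot x)\bar g(u'\cdot x)]=\hat g_0^2+h(u\cdot u'),\qquad h(\rho)=\sum_{\ell\ge2\text{ even}}\hat g_\ell^2\rho^\ell .$$
Since $\bar g$ is Lipschitz, $h'(1)=\mathbb E\,\bar g'(z)^2$ is finite. For the same reason $\bar g$ is not quadratic, so $\hat g_\ell\ne0$ for some $\ell\ge4$. Hence
$$h'(1)>1,\qquad h''\ge1,\qquad \rho^2\le\rho h'(\rho)\le C\rho^2,\qquad |h'(\rho)-\rho|\le C\rho^2 . \tag{4}$$
We also have, for a constant $C_1$,
$$h''(\rho)\,\nu^2\le C_1\nu^2+\tfrac12\rho^2\qquad\text{whenever }\rho^2+\nu^2\le1 . \tag{5}$$
In the smooth case this follows from $h''(1)=\mathbb E\,\bar g''(z)^2<\infty$. In the piecewise linear case $h(\rho)=\sqrt{1-\rho^2}+\rho\arcsin\rho-1$ and $h''(\rho)=(1-\rho^2)^{-1/2}$. The inequality $1\le\sqrt{1-\rho^2}+|\rho|$ gives $h''(\rho)\nu^2\le\nu^2+|\rho\nu|$, which implies (5).

In both cases $h(u\cdot u')$ is $C^2$ on the product of spheres. Indeed, in the piecewise linear case its non-smooth part is a smooth multiple of the cubed angle between $u$ and $\pm u'$. Products of $h''(\rho)$ with two tangential overlaps are read as their limit, zero, at $\rho=\pm1$.

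Write $w_i=r_iu_i$ with $|u_i|=1$ and $r_i\ge0$, and put $t_i=r_i-1$. Let $e_i=\pm w_i^*$, with any choice of signs. From now on
$$Q_{ij}=u_i\cdot u_j,\qquad R_{ij}=u_i\cdot e_j,\qquad T_{ij}=e_i\cdot e_j .$$
The signs affect neither $\|T\|$ nor the loss, which is
$$\bar{\mathcal L}=\tfrac12\hat g_0^2\,t^\top At+\tfrac12\sum_{i,j}A_{ij}\big[r_ir_jh(Q_{ij})-2r_ih(R_{ij})+h(T_{ij})\big]. \tag{6}$$

For a normalized student, put $P_i=I-u_iu_i^\top$. Row $i$ of the gradient is
$$\nabla_i\bar{\mathcal L}=P_i\sum_jA_{ij}\big[h'(Q_{ij})u_j-h'(R_{ij})e_j\big]. \tag{7}$$
On a tangent vector $y$, with rows $y_i\perp u_i$, the Hessian equals $J[y]+\sum_iH_i[y_i]$, where
$$\begin{aligned}
J[y]&=\sum_{i,j}A_{ij}\big[h'(Q_{ij})\,y_i\cdot y_j+h''(Q_{ij})(y_i\cdot u_j)(y_j\cdot u_i)\big],\\
H_i[y_i]&=\sum_jA_{ij}\big[\psi_i(u_j)-\psi_i(e_j)\big],\\
\psi_i(w)&=h''(u_i\cdot w)(y_i\cdot w)^2-(u_i\cdot w)\,h'(u_i\cdot w)\,|y_i|^2 .
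\end{aligned}\tag{8}$$
The form $J$ is nonnegative, because $J[y]=\mathbb E\big|\sum_i a_i\,\bar g'(u_i\cdot x)\,(y_i\cdot x)\big|^2$.

## B Proof of Theorem 1

We build a combination of first and second derivatives that is nonnegative at local minima and negative away from the teacher. Put $\varepsilon=\varepsilon_0/B$. The constants in this appendix do not depend on $\varepsilon_0$, which is chosen last.

Choose the signs of the $e_i$ so that $\chi_i:=u_i\cdot e_i\ge0$. Define
$$\delta_i=u_i-e_i,\qquad E_i=|\delta_i|^2+t_i^2,\qquad \Delta=\sum_i|\delta_i|^2,\qquad \mathcal E=\sum_iE_i,$$
$$X=\sum_{i\ne j}A_{ij}\,r_j\,(Q_{ij}-T_{ij})^2\ \ge0 .$$
Then $|\delta_i|^2=2(1-\chi_i)\le2$ and $d(W)^2\le2\mathcal E$. Interactions will be bounded in terms of
$$b_{ij}=T_{ij}^2(E_i+E_j)+(1+r_i)(\delta_i\cdot e_j)^2+(1+r_j)(\delta_j\cdot e_i)^2 .$$
We have $\sum_j(y\cdot e_j)^2\le B|y|^2$ for every $y$, and $(1+r_i)|\delta_i|^2\le3E_i$. Therefore
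$$\sum_{i\ne j}A_{ij}b_{ij}\le8\varepsilon B\,\mathcal E=8\varepsilon_0\,\mathcal E . \tag{9}$$

### B.1 Moving one unit

As a function of $u_i$ alone, (6) equals $r_iG_i(u_i)$ plus a constant, where
$$G_i(u)=\sum_{j\ne i}A_{ij}r_j\,h(u\cdot u_j)-\sum_jA_{ij}\,h(u\cdot e_j).$$
Fix a small constant $\chi_*\in(0,\frac12]$. Define an operator $D_i$ on functions on the sphere as follows.

* If $\chi_i\ge\chi_*$, unit $i$ is *aligned*, and $D_i$ is the derivative at $u_i$ along the tangent vector $\xi_i=e_i/\chi_i-u_i$. Note that $|\xi_i|\le|\delta_i|/\chi_*$.
* Otherwise unit $i$ is *unaligned*, and $D_i$ is the second derivative at $u_i$ along the great circle with unit tangent $n_i=(e_i-\chi_iu_i)/\sqrt{1-\chi_i^2}$. In this case $|\delta_i|^2\ge1$.

For a unit vector $y$, let $\Psi_i(y)$ be $D_i$ applied to $u\mapsto h(u\cdot y)$. With $\rho=u_i\cdot y$, $\tau=e_i\cdot y$ and $\nu=n_i\cdot y$,
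$$\Psi_i(y)=\begin{cases}h'(\rho)\,(\tau/\chi_i-\rho)&\text{if $i$ is aligned},\\ h''(\rho)\,\nu^2-\rho h'(\rho)&\text{if $i$ is unaligned}.\end{cases}$$

**Lemma 6.** *If $\chi_*$ is small enough, then*
$$-C(\rho^2+\tau^2)\le\Psi_i(y)\le C\tau^2-\tfrac14\rho^2,\qquad \Psi_i(e_i)\ge\tfrac14|\delta_i|^2 .$$

*Proof.* The lower bound on $\Psi_i(y)$ follows from (4). For an aligned unit, (4) also gives $\Psi_i(y)\le C|\rho\tau|-\rho^2\le C\tau^2-\rho^2/4$. Moreover,
$$\Psi_i(e_i)=\frac{h'(\chi_i)}{\chi_i}\,\frac{1+\chi_i}{2}\,|\delta_i|^2\ge\tfrac12|\delta_i|^2 . \tag{10}$$
For an unaligned unit, (4) and (5) give $\Psi_i(y)\le C_1\nu^2-\rho^2/2$. Since $\nu^2\le2(\tau^2+\chi_*^2\rho^2)/(1-\chi_*^2)$, the upper bound holds for small $\chi_*$. Finally, $\Psi_i(e_i)\ge1-C\chi_*^2\ge\frac12$, where this last $C$ comes from (4) alone. ∎

The coefficient of $|\delta_i|^2$ in (10) tends to $h'(1)>1$ as $\chi_i\to1$. We can thus fix $\eta\in(0,\frac1{100}]$ so that the units in $\mathcal G=\{i:E_i\le\eta\}$, which are all aligned, satisfy
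$$\Psi_i(e_i)\ge(1+c)\,|\delta_i|^2 . \tag{11}$$

### B.2 Pairs of units

For $i\neq j$, abbreviate
$$\theta=T_{ij},\qquad z=Q_{ij}-T_{ij},\qquad p=\delta_i\cdot e_j,\qquad q=\delta_j\cdot e_i,\qquad b=b_{ij}.$$
Then $u_i\cdot u_j=\theta+z$, $u_i\cdot e_j=\theta+p$ and $e_i\cdot u_j=\theta+q$.

**Lemma 7.** *The interaction $I_{ij}=r_j\Psi_i(u_j)-\Psi_i(e_j)$ satisfies*
$$I_{ij}\le Cb-\tfrac18r_jz^2-\mathbf 1_{\{i,j\in\mathcal G\}}\,\theta\,\delta_i\cdot\delta_j .$$

*Proof. Case 1: $i$ or $j$ lies outside $\mathcal G$.* Then $E_i+E_j>\eta$, so $1+r_j\le C(E_i+E_j)$ and $(1+r_j)\theta^2\le Cb$. Lemma 6 and $(\theta+z)^2\ge z^2/2-\theta^2$ give
$$I_{ij}\le r_j\big[C(\theta+q)^2+\tfrac14\theta^2-\tfrac18z^2\big]+C\big[(\theta+p)^2+\theta^2\big]\le Cb-\tfrac18r_jz^2 .$$

*Case 2: $i,j\in\mathcal G$ and $|\theta|>\frac12$.* Now $E_i+E_j\le4b$. Differentiating the kernel shows that
$$I_{ij}=\mathbb E\big[\bar g'(u_i\cdot x)\,(\xi_i\cdot x)\,\big(\bar g(w_j\cdot x)-\bar g(e_j\cdot x)\big)\big].$$
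Since $\bar g$ is Lipschitz, $|I_{ij}|\le C|\xi_i|\,|w_j-e_j|\le Cb$. The terms $r_jz^2$ and $|\delta_i\cdot\delta_j|$ are also at most $Cb$, because $|z|\le|\delta_i|+|\delta_j|$.

*Case 3: $i,j\in\mathcal G$ and $|\theta|\le\frac12$.* Here $0.9\le r_j\le1.1$. All arguments of $h'$ lie in $[-0.7,0.7]$, where $1\le h''\le C$. Write $\xi_i=\omega e_i-\delta_i$ with $\omega=1/\chi_i-1\in[0,|\delta_i|^2]$. Then
$$\xi_i\cdot u_j=-z+\omega\theta+q/\chi_i=-z+O(\sqrt b),\qquad \xi_i\cdot e_j=\omega\theta-p=O(\sqrt b).$$
Split the interaction exactly as
$$\begin{aligned}I_{ij}={}&r_j\big[h'(\theta+z)-h'(\theta)\big]\,\xi_i\cdot u_j-\big[h'(\theta+p)-h'(\theta)\big]\,\xi_i\cdot e_j\\&+h'(\theta)\,t_j\,\xi_i\cdot u_j+h'(\theta)\,\xi_i\cdot\delta_j .\end{aligned}$$
The first term is at most $-r_jz^2+C|z|\sqrt b$, and the second is $O(b)$. The third is $O(|z|\sqrt b+b)$, since $|h'(\theta)t_j|\le C\sqrt b$. By (4), the fourth is
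$$h'(\theta)(\omega q-\delta_i\cdot\delta_j)=-\theta\,\delta_i\cdot\delta_j+O(b).$$
Young's inequality finishes the proof. ∎

The entrywise product $A\circ T$ is positive semidefinite. Hence
$$-\sum_{i\ne j\in\mathcal G}A_{ij}T_{ij}\,\delta_i\cdot\delta_j\le\sum_{i\in\mathcal G}A_{ii}|\delta_i|^2 ,$$
and (11) pays for the right side with a margin. Using also Lemmas 6 and 7, $A_{ij}\geq0$ and (9), we obtain
$$\sum_iD_iG_i=-\sum_iA_{ii}\Psi_i(e_i)+\sum_{i\ne j}A_{ij}I_{ij}\le-c\,(\Delta+X)+C\varepsilon_0\mathcal E . \tag{12}$$

### B.3 The norms of a free student

Let $F_i=\partial\bar{\mathcal L}/\partial r_i$. By (6),
$$F_i=\hat g_0^2(At)_i+A_{ii}\big[t_ih(1)+h(1)-h(\chi_i)\big]+\sum_{j\ne i}A_{ij}\big[r_jh(Q_{ij})-h(R_{ij})\big].$$
We bound $\sum_it_iF_i$ from below. The first term contributes $\hat g_0^2\,t^\top At\ge0$. The second contributes at least $c|t|^2-C\Delta$, since $t_i\ge-1$ and $0\le h(1)-h(\chi_i)\le C|\delta_i|^2$.

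In the third term, the pair $(i,j)$ contributes $A_{ij}$ times
$$t_it_jh(\theta)-t_i\big[h(\theta+p)-h(\theta)\big]+t_ir_j\big[h(\theta+z)-h(\theta)\big].$$
By (4), $|h(\theta+y)-h(\theta)|\le C(|\theta y|+y^2)$, so the first two summands are $O(b)$. The last one has two cases.

* If $t_i>1$, it is at least $-t_ir_jh(\theta)\ge-Cb$, because $h\ge0$.
* If $|t_i|\le1$, it is at least $-Cr_j(t_i^2\theta^2+z^2)\ge-Cb-Cr_jz^2$, because $r_jt_i^2\le t_i^2+|t_it_j|$.

With (9), this gives
$$\sum_it_iF_i\ge c|t|^2-C(\Delta+X)-C\varepsilon_0\mathcal E . \tag{13}$$

### B.4 Conclusion

Subtract a small constant multiple $\gamma$ of (13) from (12), and then choose $\varepsilon_0$ small. Since $\mathcal E=\Delta+|t|^2$, every configuration satisfies
$$\boxed{\ \sum_iD_iG_i-\gamma\sum_it_iF_i\le-c\,(\mathcal E+X).\ } \tag{14}$$
For a normalized student $t=0$, and (14) follows directly from (12).

*Part (a).* Let $W$ be a local minimum. If $r_i>0$, then $D_iG_i\ge0$ and $t_iF_i=0$. If $r_i=0$, the direction $u_i$ is ours to choose, and we take a minimizer of $G_i$. This function does not depend on the directions chosen for other zero rows. Then $D_iG_i\ge0$, and one-sided optimality gives $-t_iF_i=F_i\ge0$.

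The left side of (14) is therefore nonnegative, so $\mathcal E=0$. Conversely, points with $d(W)=0$ have zero loss.

*Part (b).* Suppose $\nabla^2\bar{\mathcal L}\succeq-\sigma I$ with $\sigma>0$. For aligned units, $D_iG_i=\xi_i\cdot\nabla_i\bar{\mathcal L}$. For unaligned units of a normalized student, $D_iG_i\ge-\sigma$. For a free student we have $F_i=u_i\cdot\nabla_i\bar{\mathcal L}$, and unaligned units satisfy
$$D_iG_i=r_i\,n_i^\top\nabla_{ii}^2\bar{\mathcal L}\,n_i-F_i\ge-\sigma r_i-F_i .$$
There are at most $\mathcal E$ unaligned units, and their $r_i$ sum to at most $2\mathcal E$. By Cauchy–Schwarz, the left side of (14) is at least $-2\sigma\mathcal E-C\|\nabla\bar{\mathcal L}\|_F\sqrt{\mathcal E}$. For a small constant $\sigma$, we conclude that $\|\nabla\bar{\mathcal L}\|_F\ge c\sqrt{\mathcal E}\ge c\,d(W)$. ∎

## C Random tasks and gradient flow

Let $\Pi$ be the orthogonal projection onto the range of $A$, which is spanned by $v^0,\dots,v^m$. Then $\sum_j\Pi_{ji}^2=\Pi_{ii}$ and $\sum_i\Pi_{ii}\le m+1$.

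**Lemma 8.** *For the tasks (3), with probability at least $1-1/K$ and for all $v\in[-1,1]^K$, the matrix $A$ is balanced and $\varepsilon/4\le A_{ij}\le\varepsilon$ for $i\ne j$. For fixed $v$ with $\frac12\le|v_i|\le1$, outside a further event of probability at most $1/K$, we also have $\max_i\Pi_{ii}\le Cm/K$.*

*Proof.* For fixed $i,j$, the products $v_i^sv_j^s$ with $s\ge1$ are independent and uniformly sub-exponential, with mean $\varepsilon/2+\mathbf 1_{i=j}$. By Bernstein's inequality, their average deviates by more than $\varepsilon/8$ with probability at most $2e^{-cm\varepsilon^2}$. The main task changes each entry of $A$ by at most $1/m\le\varepsilon/8$. A union bound proves the first claim.

The second claim is trivial unless $K$ exceeds a large multiple of $m$. In that case, project $v^1,\dots,v^m$ onto the orthogonal complement of $v$ and the all-ones vector. This gives a standard Gaussian matrix with $m$ columns and at least $K-2$ rows. Its least singular value is at least $\sqrt K/2$ with probability at least $1-2e^{-cK}\ge1-1/K$ (Vershynin, 2018, Section 7.3).

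Let $y=\alpha_0v+y'$ with $y'=\sum_{s\ge1}\alpha_sv^s$. The singular value bound gives $\sum_{s\ge1}\alpha_s^2\le4|y|^2/K$. Since $A_{ii}\le2$, it follows that $\|y'\|_\infty\le C\sqrt{m/K}\,|y|$. Also,
$$\|\alpha_0v\|_\infty\le\frac{2|\alpha_0v|}{\sqrt K}\le\frac{2(|y|+|y'|)}{\sqrt K}\le C\sqrt{m/K}\,|y| .$$
The claim follows because $\Pi_{ii}$ is the maximum of $y_i^2/|y|^2$ over such $y$. ∎

Corollary 2 follows from the first claim and Theorem 1.

*Proof of Corollary 3.* We use two published facts.

1. Bounded gradient trajectories of a $C^1$ function definable in an o-minimal structure have finite length (Kurdyka, 1998).
2. Consider a $C^1$ self-map of a manifold with everywhere invertible differential. The points whose iterates converge to a fixed point at which the differential has an eigenvalue of modulus greater than one form a null set (Lee et al., 2019).

The loss (2) is $C^2$ and has compact sublevel sets. Extend it off the spheres through $w_i\mapsto w_i/|w_i|$, which preserves the flow. The extension is built from semialgebraic functions and $\arcsin$, so it is definable in $\mathbb R_{\rm an}$. By the first fact, every trajectory converges to a critical point.

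If that point has $d(W)>0$, its Hessian $\mathcal H$ has a negative eigenvalue, by Theorem 1(b). The differential $e^{-\mathcal H}$ of the time-one map then has an eigenvalue greater than one. The second fact completes the proof. ∎

## D Proof of Theorem 4

In this appendix the vectors $e_i=w_i^*$ are orthonormal.

### D.1 The main task alone

Rescale so that $A=vv^\top$, and let $u_i=e_{\pi(i)}$ for a permutation $\pi$. The gradient (7) vanishes because $h'(0)=0$ and $P_iu_i=0$. By (8) and orthonormality,
$$J[y]=h'(1)\sum_iv_i^2|y_i|^2+\sum_{i\ne j}v_iv_j(y_i\cdot u_j)(y_j\cdot u_i)\ge(h'(1)-1)\sum_iv_i^2|y_i|^2,$$
$$|H_i[y_i]|=\Big|v_i\sum_j(v_j-v_{\pi(j)})\,\psi_i(u_j)\Big|\le(1+h'(1))\max_j|v_j-v_{\pi(j)}|\;|y_i|^2 .$$
For small $c$, the Hessian is therefore positive definite. The loss equals $\frac12h(1)\sum_i(v_i-v_{\pi(i)})^2$, which is positive unless $\pi$ is the identity. This proves (a).

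### D.2 A basin of fixed size

**Lemma 9.** *There is $\delta_*\in(0,\frac14]$, depending only on $g$, such that for balanced $A$ and any $W'$ with orthonormal rows,*
$$\|\bar f_W-\bar f_{W'}\|_{L^2}\ge c\,\|W-W'\|_F\qquad\text{whenever }\|W-W'\|_F\le\delta_* .$$

*Proof.* We may regard $W'$ as the teacher, with rows $e_i$. Fix $\ell\ge4$ with $\hat g_\ell\ne0$. Keeping only this Hermite order gives $\|\bar f_W-\bar f_{W'}\|_{L^2}\ge|\hat g_\ell|\,\|Z\|$, where
$$Z=\sum_ja_j\otimes\big(r_ju_j^{\otimes\ell}-e_j^{\otimes\ell}\big). \tag{15}$$
Contract $Z$ with the orthonormal tensors $(a_i/|a_i|)\otimes e_i^{\otimes(\ell-1)}$. This gives $\|Z\|^2\ge\sum_i|Z_i|^2$, with
$$Z_i=|a_i|\big(R_{ii}^{\ell-1}w_i-e_i\big)+\sum_{j\ne i}\frac{A_{ij}}{|a_i|}\,R_{ji}^{\ell-1}w_j .$$
Now $1-R_{jj}\le2|w_j-e_j|^2$ and $\sum_{i\ne j}|R_{ji}|^{\ell-1}\le1-R_{jj}^2$. Hence
$$\sum_i\big|Z_i-|a_i|(w_i-e_i)\big|\le C\|W-W'\|_F^2 .$$
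It follows that $\|Z\|\ge\|W-W'\|_F/\sqrt2-C\|W-W'\|_F^2$. ∎

Let $\Omega$ be the compact set of parameters within distance $\delta_*$ of $W'$. If some point of $\Omega$ has smaller loss than all points at distance exactly $\delta_*$, then a minimizer over $\Omega$ is a local minimum.

### D.3 Exchanging two units

Fix a small constant $\gamma>0$. If $m+1\le c\log K$ with $c$ small, then $K>(1+2\sqrt2/\gamma)^{m+1}$. A volume comparison gives $i\ne j$ with $|a_i-a_j|\le\gamma$.

Let $W'$ be the teacher with rows $i$ and $j$ exchanged, so that $\|\bar f_{W'}-\bar f_{W^*}\|_{L^2}\le C\gamma$. At distance $\delta_*$ from $W'$, Lemma 9 gives $\|\bar f_W-\bar f_{W^*}\|_{L^2}\ge c\delta_*-C\gamma$. For small $\gamma$, there is thus a local minimum $W\in\Omega$.

Suppose its loss is zero. Then the tensor (15), formed with the true teacher, vanishes. The rows of $W$ are linearly independent, so there is a vector $y$ with $y\cdot u_k=\mathbf 1_{k=i}$. Contracting $\ell-2$ slots with $y$ yields
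$$r_i\,a_i\otimes u_iu_i^\top=\sum_k(y\cdot e_k)^{\ell-2}\,a_k\otimes e_ke_k^\top .$$
Thus $u_iu_i^\top$ is a linear combination of the $e_ke_k^\top$, which forces $u_i=\pm e_k$ for some $k$. Proximity to $W'$ gives $u_i=e_j$. Then $y\cdot e_j=1$ and $r_ia_i=a_j$, contrary to the hypothesis. This proves (b).

### D.4 Reversing one unit

Choose $i$ with $\Pi_{ii}\le(m+1)/K$, and put $\sigma_j=\Pi_{ji}/(1-\Pi_{ii})$ for $j\ne i$. Since $A(I-\Pi)=0$,
$$\sum_{j\ne i}\sigma_ja_j=a_i,\qquad |\sigma|^2=\frac{\Pi_{ii}}{1-\Pi_{ii}} .$$
Let $W'$ be the teacher with row $i$ reversed. Since $\bar f_{W'}=\bar f_{W^*}$, Lemma 9 gives $\mathcal L\ge\bar{\mathcal L}\ge c\delta_*^2$ at distance $\delta_*$ from $W'$. Compare this with the point
$$w_i=-e_i,\qquad w_j=\sqrt{1-4\sigma_j^2}\;e_j+2\sigma_je_i\quad(j\ne i),$$
which has unit rows and lies within $C|\sigma|$ of $W'$.

The $e_i$ components cancel in $\sum_ja_j(w_j-e_j)^\top$, so the linear term in (1) is $O(|\sigma|^2)$. The only nonzero off-diagonal overlaps are $Q_{ij}=Q_{ji}=-2\sigma_j$, $R_{ji}=2\sigma_j$ and $Q_{jk}=4\sigma_j\sigma_k$, and $1-R_{jj}\le4\sigma_j^2$. By (6), also $\bar{\mathcal L}=O(|\sigma|^2)$.

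If $(m+1)/K$ is small, $\Omega$ therefore contains a local minimum of $\mathcal L$. By Lemma 9, a zero of $\mathcal L$ in $\Omega$ would have to be $W'$. But $\mathcal L(W')=2\lambda^2A_{ii}>0$. This proves (c). ∎

## E Proof of Theorem 5

Work on the event of Lemma 8, at a local minimum $W$ of $\mathcal L$, with the notation of Appendix B. Define
$$Y=\mathcal E+X,\qquad \kappa=B+\|Q\|,\qquad \Lambda=\lambda^2A(W-W^*),\qquad \Sigma=\langle\Lambda,W-W^*\rangle\ge0 .$$
The matrix $\Lambda$ is the Euclidean gradient of the linear term in (1), and it has rank at most $m+1$.

We have $B\le\sqrt m$ and $d(W)^2\le\min(Y,2K)$. We may therefore assume that $Y\ge B$ and that $K$ exceeds a large multiple of $m^8$. The bound $A_{ij}\ge\varepsilon/4$ gives $\|Q-T\|_F^2\le CBX$, so
$$\kappa\le C\sqrt{BY}\le Cm^{1/4}\sqrt Y . \tag{16}$$

### E.1 Bounds on the derivatives

If $M_{ij}=x_i\cdot x'_j$, then $\|M\circ Z\|\le\max_i|x_i|\,\max_j|x_j'|\,\|Z\|$ for every matrix $Z$ (Horn and Johnson, 1991, Section 5.5). Applying this to each term of the power series of $h'$, taken entrywise, gives
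$$\|A\circ h'(Q)\|+\|A\circ h'(R)\|\le C\kappa .$$
In (7), the projection $P_i$ subtracts a multiple of $u_i$ of size at most $C\sum_j(Q_{ij}^2+R_{ij}^2)\le C\kappa$. By (5), also $\sum_jh''(Q_{ij})(y_i\cdot u_j)^2\le C\kappa|y_i|^2$, and likewise with $R_{ij},e_j$ in place of $Q_{ij},u_j$. Since $\|W\|$ and $\|W^*\|$ are at most $\sqrt\kappa$, formulas (7) and (8) yield the operator norm bounds
$$\|\nabla\bar{\mathcal L}\|\le C\kappa^{3/2},\qquad \|J\|\le C\kappa,\qquad \|H_i\|\le C\kappa . \tag{17}$$

### E.2 Moving one unit while the others compensate

The Hessian of $\mathcal L$ is the nonnegative form
$$J[y]+\lambda^2\langle y,Ay\rangle+\sum_j\tilde H_j[y_j],\qquad \tilde H_j[y_j]=H_j[y_j]-(\Lambda_j\cdot u_j)|y_j|^2 .$$
Let $i$ be unaligned, and let $y^0$ have $n_i$ in row $i$ and zeros elsewhere. Test the Hessian on $y=y^0-\zeta$, where $\zeta_j=\Pi_{ji}P_jn_i$. Then $\|\zeta\|_F^2\le\Pi_{ii}$ and $y_i=(1-\Pi_{ii})n_i$. We estimate the three parts of the form.

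* We have $y=(I-\Pi)y^0+\operatorname{diag}(\omega)W$, where $\omega_j=\Pi_{ji}\,n_i\cdot u_j$. Thus $\langle y,Ay\rangle=\omega^\top(A\circ Q)\,\omega\le2\kappa\,\Pi_{ii}$.
* The form $J$ is nonnegative and $J[y^0]=A_{ii}h'(1)$. Hence $J[y]\le J[y^0]+C\gamma+C\gamma^{-1}\kappa\,\Pi_{ii}$ for every $\gamma\in(0,1)$.
* By (17), $\sum_j\tilde H_j[y_j]\le\tilde H_i[n_i]+C\,\Pi_{ii}\,(\kappa+\|\Lambda\|_F)$.

Since $J[y^0]+H_i[n_i]=D_iG_i$, we obtain
$$D_iG_i-\Lambda_i\cdot u_i\ge-C\gamma-C\gamma^{-1}\Pi_{ii}\,(\kappa+\|\Lambda\|_F).$$
For aligned $i$, stationarity gives $D_iG_i+\Lambda_i\cdot(e_i/\chi_i-u_i)=0$.

Now sum over all units. The terms involving $\Lambda_i$ add up to $\langle\Lambda,MW^*-W\rangle$, where $M$ is diagonal with entries $\pm1/\chi_i$ for aligned units and $0$ otherwise. By the rank bound on $\Lambda$,
$$\langle\Lambda,MW^*-W\rangle=-\Sigma+\langle\Lambda,(M-I)W^*\rangle\le-\Sigma+C\sqrt{mB}\,\|\Lambda\|_F .$$
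There are at most $\mathcal E$ unaligned units, and $\sum_i\Pi_{ii}\le m+1$. Using (14) and a small constant $\gamma$, we conclude that
$$Y+\Sigma\le Cm\,(\kappa+\|\Lambda\|_F). \tag{18}$$

### E.3 The force exerted by the linear term

We first get a rough bound. Since $\|A\|\le2K$, we have $\|\Lambda\|_F^2\le CK\Sigma$. Inserting this and (16) into (18), Young's inequality gives $Y\le Cm^2K$. Hence $\kappa\le Cm^{5/4}\sqrt K$.

Let $P$ be the projection of $\mathbb R^N$ onto the row space of $\Lambda$, and let $\mathcal I=\{i:|Pu_i|^2>\frac12\}$. From $\sum_i|Pu_i|^2\le(m+1)\kappa$ we get $|\mathcal I|\le2(m+1)\kappa$. Also $\Lambda=\Pi\Lambda$, so $|\Lambda_i|^2\le\Pi_{ii}\|\Lambda\|_F^2$. By Lemma 8,
$$\sum_{i\in\mathcal I}|\Lambda_i|^2\le\frac{Cm^2\kappa}{K}\|\Lambda\|_F^2\le\frac{Cm^{13/4}}{\sqrt K}\|\Lambda\|_F^2\le\tfrac12\|\Lambda\|_F^2 .$$
For $i\notin\mathcal I$, we have $(\Lambda_i\cdot u_i)^2\le\frac12|\Lambda_i|^2$, and so $|P_i\Lambda_i|^2\ge\frac12|\Lambda_i|^2$. Stationarity says that $P_i\Lambda_i=-\nabla_i\bar{\mathcal L}$. With (17), it follows that
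$$\tfrac14\|\Lambda\|_F^2\le\sum_i|P_i\Lambda_i|^2=-\langle\nabla\bar{\mathcal L},\Lambda\rangle\le C\kappa^{3/2}\sqrt m\,\|\Lambda\|_F .$$
Thus $\|\Lambda\|_F\le C\sqrt m\,\kappa^{3/2}$. Returning to (18) and (16),
$$Y\le Cm^{3/2}\kappa^{3/2}\le Cm^{15/8}\,Y^{3/4}.$$
Therefore $d(W)^2\le Y\le Cm^{15/2}\le Cm^8$. ∎
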